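\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\convP}{\overset{P}{\rightarrow}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{A short proof of consistency for the mean function estimated from a pair of misaligned data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the theorem of Bhaumik and Sengupta that the Nadaraya-Watson estimator, computed from two data sets after consistent registration, is consistent. We give a direct and elementary proof, which uses no limiting functional, no covering argument and no rate of convergence for the registration. The printed statement needs one correction: the bandwidth must satisfy $\liminf nh_n^2>0$. We prove the theorem under this condition, with all other hypotheses unchanged, and show that it is false for every admissible kernel and bandwidth sequence when the condition fails. For unimodal kernels, we also find how accurate the registration has to be if a smaller bandwidth is used.
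\end{abstract}

\section{Introduction}\label{sec:intro}

Two ice cores record the same climatic history, but errors of dating put their records on different time scales. In order to combine such records, \citet{BS}, hereafter BS, use the model
\begin{equation}\label{eq:model}
\begin{aligned}
y_{1i}&=m(t_i)+\epsilon_{1i}, & i&=1,\ldots,n_1,\\
y_{2j}&=m(g_0(s_j))+\epsilon_{2j}, & j&=1,\ldots,n_2,
\end{aligned}
\end{equation}
with an unknown mean function $m$ and an unknown increasing time transformation $g_0$. Given an estimator $\hat g_n$ of $g_0$, such as the kernel-matched estimator of \citet{BSS}, they estimate $m(t)$ by
\begin{equation}\label{eq:est}
m_{n,\hat g_n}(t)=\frac{\sum_i v_iy_{1i}+\sum_j w_jy_{2j}}{D_n},\qquad D_n=\sum_i v_i+\sum_j w_j,
\end{equation}
where $n=n_1+n_2$ and
\[
v_i=K\Big(\frac{t-t_i}{h_n}\Big),\qquad w_j=K\Big(\frac{t-\hat g_n(s_j)}{h_n}\Big).
\]
(Any value may be assigned when $D_n=0$.) Their main result, Theorem~4.3, asserts that consistency of $\hat g_n$ implies consistency of \eqref{eq:est}.\footnote{All references to BS, including the correction, concern the arXiv version. Of the later version in \emph{Environmental and Ecological Statistics} we have seen only the abstract.} The difficulty is that $\hat g_n$ is computed from the same data, so that the weights $w_j$ depend on the errors which they multiply.

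The argument of BS is the only one that we know of for this theorem. It finds the limit of \eqref{eq:est} for each fixed transformation, proves continuity of the limiting functional, bounds the oscillation of the empirical functional, and passes to uniform convergence through a finite cover. The problem is also an instance of regression with generated covariates, treated by \citet{MRS} through empirical process theory. Their expansion is much more precise than consistency, but it assumes exponential moments, a compactly supported kernel and a first stage error of smaller order than the bandwidth. None of these is available here.

Our proof starts from the observation that the first data set alone keeps $D_n$ large, so that only upper bounds are needed for the second one. We obtain them by cutting the kernel at a small height. The part above the cut is handled by summation by parts, which works because an increasing transformation does not change the order of the observations. The part below the cut has a small integral, and can be bounded in absolute value.

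We state the assumptions in Section~\ref{sec:limit}, and show there that the theorem cannot hold for all the bandwidths allowed by BS. In Section~\ref{sec:large} we establish it for all the bandwidths for which it is true. Some concluding remarks are given in Section~\ref{sec:remarks}, and the proofs in the Appendix.

\section{Limitations of the Bandwidth Condition}\label{sec:limit}

The $t_i$, $s_j$, $\epsilon_{1i}$ and $\epsilon_{2j}$ form four independent random samples. The time points have densities $f_1$ and $f_2$, supported on $[a,b]$ and $[c,d]$. Each error distribution has a density with support $\R$, mean zero and finite variance. Write $\G$ for the set of strictly increasing, continuously differentiable functions on $\R$, and put $\Delta(g,\tilde g)=\sup_s|g(s)-\tilde g(s)|$. The hypotheses of Theorem~4.3 of BS are as follows; only the label A6 is new.
\begin{description}
\item[A1] $f_1$ and $f_2$ are bounded, continuous and positive on $(a,b)$ and $(c,d)$, respectively.
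\item[A2] $m$ is bounded and continuous on $\R$.
\item[A3] $g_0\in\G$.
\item[A4*] $K$ is a bounded symmetric probability density with a bounded derivative, and has a positive lower bound on a given closed interval.
\item[A5] $h_n\to0$, $nh_n\to\infty$ and $n_1/n\to\xi\in(0,1)$.
\item[A6] $g_0$ and $\hat g_n$ lie in a compact subset $\G_0$ of $(\G,\Delta)$, all of whose members satisfy $|(g^{-1})''|\le C_0$ for a constant $C_0$, and $\Delta(\hat g_n,g_0)\convP0$.
\end{description}
Under A6, the chain rule shows that $g'>0$ for every $g\in\G_0$.

These assumptions do not suffice. With a very small bandwidth, a vanishing shift of the time scale can move an outlier to the point of estimation.

\begin{theorem}\label{thm:false}
Suppose A4* and A5 hold, and $\liminf nh_n^2=0$. Then there are a model satisfying A1--A3, an estimator $\hat g_n$ satisfying A6 and a point $t\in(a,b)$ such that $m_{n,\hat g_n}(t)$ does not converge in probability to $m(t)$. One can also arrange that $\Delta(\hat g_n,g_0)\le2r_n$, for any given positive sequence $r_n\to0$ with $\liminf nh_n^2/r_n=0$.
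\end{theorem}

The proof shows that, for $h_n=\sqrt{\log n}/n$, the failure occurs even with normal errors and the Gaussian kernel. The gap in BS lies in their Lemma~A.3, where the lower bound of A4* is applied to every argument of $K$ in \eqref{eq:est}. These arguments spread over a range of order $1/h_n$, and no density has a fixed positive lower bound over such ranges. Thus, enlarging the interval in A4* to contain them would make the theorem vacuous. We read it as a fixed bounded interval, in agreement with the statement of BS that the Gaussian kernel satisfies A4*.

A link between the bandwidth and the moments of the errors is familiar from results on \emph{uniform} consistency of kernel regression \citep{MS,EM}. It appears here at a single point $t$, because $\hat g_n$ decides which observations are placed near that point.

\section{Large sample results}\label{sec:large}

\subsection{Consistency of the pooled estimator}

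\begin{theorem}\label{thm:main}
Suppose A1, A2, A3, A4*, A5 and A6 hold, and $\liminf nh_n^2>0$. Then $m_{n,\hat g_n}(t)\convP m(t)$ for every $t\in(a,b)$.
\end{theorem}

By Theorems~\ref{thm:false} and~\ref{thm:main}, the assertion of BS is true for a given kernel and bandwidth sequence if and only if $\liminf nh_n^2>0$. The usual bandwidths of order $n^{-1/5}$ are covered, and so is the boundary case $h_n=n^{-1/2}$.

The proof uses three short lemmas, all proved in the Appendix, and the idea behind each is classical. Lemma~\ref{lem:abel} adapts the integration by parts used for kernels of bounded variation by \citet{Nad} and \citet{SY}. Lemma~\ref{lem:queue} is a finite sample version of the workload calculation behind the Pollaczek-Khinchine formula for a queue \citep[see][]{Kin,Bru}. Lemma~\ref{lem:slope} is Landau's argument for bounding a first derivative, which is also used in Lemma~A.2 of BS.

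\subsection{Unimodal kernels and smaller bandwidths}

Two of the three lemmas are needed only because A4* permits kernels with irregular tails. For a unimodal kernel, such as the Gaussian, Lemma~\ref{lem:abel} is enough. The class $\G_0$ can then be dropped, and all the bandwidths of A5 can be treated together.

\begin{theorem}\label{thm:unimodal}
Suppose A1, A2, A3 and A5 hold, $g_0'>0$ on $[c,d]$, and $K$ is a bounded symmetric density that is non-increasing on $[0,\infty)$. If $\hat g_n$ is non-decreasing and
\begin{equation}\label{eq:rate}
\Delta(\hat g_n,g_0)=o_P\big(\min\{1,nh_n^2\}\big),
\end{equation}
then $m_{n,\hat g_n}(t)\convP m(t)$ for every $t\in(a,b)$.
\end{theorem}

When $\liminf nh_n^2>0$, condition \eqref{eq:rate} is just the consistency of $\hat g_n$. When $nh_n^2\to0$, Theorem~\ref{thm:false} shows that it cannot be replaced by $\Delta(\hat g_n,g_0)=O_P(r_n)$ for any $r_n$ of larger order than $nh_n^2$.

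\section{Concluding remarks}\label{sec:remarks}

Compactness of $\G_0$ is never used. Apart from consistency, the proof of Theorem~\ref{thm:main} needs from A6 only that $g_0'>0$ and that, with probability tending to one, the slopes of $\hat g_n$ on $[c,d]$ lie between two positive constants. It therefore applies also to consistent piecewise linear estimators with such slopes, which do not belong to $\G$.

Theorem~\ref{thm:false} concerns what can be deduced from consistency of the registration alone. It does not say that any particular method in use, such as kernel matching, leads to an inconsistent estimator of the mean function.

\appendix
\section{Appendix: Proofs of theoretical results}

We write $h$ for $h_n$, $V(\psi)$ for the total variation of a function $\psi$, and $\Lip(\psi)$ for its Lipschitz constant. The letter $C$ denotes positive constants that do not depend on $n$, or on the parameters $\lambda$ and $\rho$ below. The first proof is not used in the others.

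\begin{proof}[Proof of Theorem~\ref{thm:false}]
A sequence $r_n$ of the stated kind exists: take $\sqrt n\,h_n$ along a subsequence on which this tends to zero, and $1/n$ elsewhere. Let $f_1$ and $f_2$ be uniform on $[-1,1]$, and let $m$ be any bounded continuous function that vanishes on $[-\frac12,\frac12]$. Take $t=0$, $g_0(s)=s$ and $\G_0=\{s\mapsto s+\theta:|\theta|\le1\}$. Fix $u_0$ with $K(u_0)>0$. Choose $n(1)<n(2)<\cdots$ so that, at $n=n(k)$,
\[
x_k:=nh\ge1,\qquad h|u_0|\le r_n\le\tfrac12,\qquad nh^2/r_n\le4^{-k}.
\]
Let $X$ have mass $2^{-k-1}x_k^{-2}$ at each of $\pm x_k$ for $k\ge1$ (added up if points coincide), and the remaining mass at $0$. Then $EX^2=1$. Let all the errors be distributed as $X$ plus an independent standard normal variable. They have a positive symmetric density and variance $2$, and $P(|\epsilon_{21}|\ge x_k)\ge2^{-k-1}x_k^{-2}$.

For $n=n(k)$, call $j$ \emph{marked} if $|s_j|\le r_n$ and $|y_{2j}|\ge nh$. Note that $y_{2j}=\epsilon_{2j}$ when $|s_j|\le r_n$. Indices are marked independently, with a probability $\pi_n\le\frac12$ that satisfies
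\[
n\pi_n\ge2^{-k-1}r_n/(nh^2)\ge2^{k-1}.
\]
Hence a marked index exists with probability tending to one. Let $J$ be the smallest one, and put $\hat g_n(s)=s-s_J-hu_0$, so that $w_J=K(u_0)$. If there is none, or if $n$ is not one of the $n(k)$, put $\hat g_n(s)=s$. Then $\Delta(\hat g_n,g_0)\le2r_n$, and A6 holds.

Given $J$ and $s_J$, each of the other observations is either unconditioned or conditioned to be unmarked. Its time point therefore has density at most $1$, and its weight has mean at most $h$. For large $k$, the conditional mean of $D_n$ is thus at most $2nh$, and $D_n\le8nh$ with conditional probability at least $3/4$. Reversing the sign of $y_{2J}$ preserves the distribution of the data, the index $J$ and all the weights. For at least one of the two signs, the numerator of \eqref{eq:est} has absolute value at least $K(u_0)nh$. Therefore, along $n=n(k)$,
\[
\liminf_{k\to\infty}P\big\{|m_{n,\hat g_n}(0)|\ge K(u_0)/8\big\}\ge3/8,
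\]
whereas $m(0)=0$.
\end{proof}

For standard normal errors, $h=\sqrt{\log n}/n$ and $r_n=n^{-1/4}$, we have $n\pi_n=n^{1/4+o(1)}\to\infty$, and the same proof applies.

The example need not rely on knowledge of $g_0$. Take $m$ strictly increasing outside $[-\frac12,\frac12]$. Then $Ey_{21}$ has a positive continuous derivative in the true shift $\theta$, so the method of moments gives a $\sqrt n$-consistent estimator $\tilde\theta_n\in[-1,1]$. Use the above $\hat g_n$ if $|\tilde\theta_n|\le n^{-1/4}$, and $s+\tilde\theta_n$ otherwise. This estimator, of Hodges' type, is consistent at every member of $\G_0$, and leads to the same failure at $\theta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By subtracting $m(t)$ from the responses in \eqref{eq:est}, with the weights unchanged, we may assume that $m(t)=0$. Then $\omega(\rho)=\sup_{|x-t|\le\rho}|m(x)|$ tends to zero with $\rho$.

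\emph{The first data set.} By dominated convergence,
\[
h^{-1}Ev_1=\int K(u)f_1(t-hu)\,du\to f_1(t),
\]
and likewise $h^{-1}E(v_1y_{11})\to m(t)f_1(t)=0$. Since $K$ and $m$ are bounded, $v_1$ and $v_1y_{11}$ have variances $O(h)$. Chebyshev's inequality gives
\begin{equation}\label{eq:first}
\frac{D_n}{nh}\ge\frac1{nh}\sum_iv_i\convP\xi f_1(t)>0,\qquad \sum_iv_iy_{1i}=o_P(nh).
\end{equation}
For the second data set, fix $\lambda>0$ and write $K=K^\lambda+K_\lambda$, where $K_\lambda=\min(K,\lambda)$. Let $w_j=p_j+q_j$ be the corresponding decomposition of the weights.

\emph{The part above the cut.} Being Lipschitz and integrable, $K$ tends to zero at infinity. Hence $K^\lambda$ is Lipschitz with compact support, and $V(K^\lambda)<\infty$. Choose $\rho_n\to0$ so slowly that $\rho_n/h\to\infty$ and $P\{\Delta(\hat g_n,g_0)\le\rho_n\}\to1$. For large $n$, the function $\psi(x)=K^\lambda((t-x)/h)$ vanishes outside $[t-\rho_n,t+\rho_n]$. On the event just mentioned, $p_j\ne0$ then implies $|g_0(s_j)-t|\le2\rho_n$, and Lemma~\ref{lem:abel}, proved below, gives
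\begin{equation}\label{eq:upper}
\Big|\sum_jp_jy_{2j}\Big|\le\omega(2\rho_n)D_n+V(K^\lambda)M_n(\rho_n)=o(1)D_n+o_P(nh).
\end{equation}
The last step holds because $EM_n(\rho_n)=o(\sqrt n)$ and $\sqrt n=O(nh)$.

\emph{The part below the cut.} Put $\tau=\int K_\lambda\in(0,1]$. By Lemma~\ref{lem:slope}, with probability tending to one, $1/B\le\hat g_n'\le B$ on $[c,d]$. On this event, let $g$ agree with $\hat g_n$ on $[c,d]$ and continue with slope $1$ outside it. The function $w(s)=K_\lambda((t-g(s))/h)$ satisfies
\[
w(s_j)=q_j,\qquad \int w\le Bh\tau,\qquad \Lip(w)\le C/h.
\]
Let $A$ be a finite upper bound for $2f_2(s)E(|y_{21}|\mid s_1=s)$. Lemma~\ref{lem:queue}, applied with $\ell_j=\sqrt\tau\,|y_{2j}|/(An)$, provides a variable $T\ge0$ with $ET\le C\tau/n$ such that, on the same event,
\begin{equation}\label{eq:lower}
\frac1{nh}\sum_jq_j|y_{2j}|=\frac{A}{h\sqrt\tau}\sum_j\ell_jw(s_j)\le AB\sqrt\tau+\frac{CT}{h^2\sqrt\tau}.
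\end{equation}
As $nh^2$ is bounded away from zero, the right hand side has mean at most $C\sqrt\tau$.

From \eqref{eq:first}--\eqref{eq:lower} and Markov's inequality, we have for every $\eta>0$
\[
\limsup_{n\to\infty}P\{|m_{n,\hat g_n}(t)|>\eta\}\le C\sqrt\tau/\eta.
\]
Finally, $\tau\to0$ as $\lambda\to0$, by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:abel}
Suppose A1 and A3 hold and $g_0'>0$ on $[c,d]$. For each $\rho>0$ there is a random variable $M_n(\rho)\ge0$, with $EM_n(\rho)\le C\sqrt{n\rho}$, such that
\[
\Big|\sum_j\psi(g(s_j))\epsilon_{2j}\Big|\le V(\psi)M_n(\rho)
\]
simultaneously for all non-decreasing $g$ with $\Delta(g,g_0)\le\rho$ and all $\psi$ of bounded variation that vanish outside $[t-\rho,t+\rho]$.
\end{lemma}

\begin{proof}
Only the observations with $|g_0(s_j)-t|\le2\rho$ can contribute. Their number $N$ has mean at most $Cn\rho$, since $f_2$ and $1/g_0'$ are bounded on $[c,d]$. Relabel them so that $s_1\le\cdots\le s_N$. Let $S_k$ be the sum of the first $k$ of their errors, and put $M_n(\rho)=\max_{0\le k\le N}|S_k|$. Given the time points, these errors are independent with mean zero, so Doob's $L^2$ maximal inequality gives $EM_n(\rho)^2\le4ES_N^2\le Cn\rho$. With $\psi_k=\psi(g(s_k))$ and $\psi_{N+1}=0$, the sum in question equals $\sum_{k=1}^NS_k(\psi_k-\psi_{k+1})$. Since $g$ is non-decreasing, $\sum_k|\psi_k-\psi_{k+1}|\le V(\psi)$.
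\end{proof}

\begin{lemma}\label{lem:queue}
Let $(s_j,\ell_j)$, $j=1,\ldots,N$, be independent and identically distributed, with $\ell_j\ge0$ and $E\ell_1^2<\infty$. Suppose $s_1$ has density $f$, and $Nf(s)E(\ell_1\mid s_1=s)\le\frac12$ for all $s$. Then there is a random variable $T\ge0$, with $ET\le NE\ell_1^2$, such that almost surely
\[
\sum_j\ell_jw(s_j)\le\int_\R w+\Lip(w)\,T
\]
simultaneously for all Lipschitz functions $w\ge0$.
\end{lemma}

\begin{proof}
The $s_j$ are almost surely distinct. Define
\[
Q(x)=\sup_{u\le x}\Big\{\sum_{j:\,u\le s_j<x}\ell_j-(x-u)\Big\},\qquad T=\int_\R Q.
\]
Thus $Q$ is the workload of a server that receives a job of length $\ell_j$ at time $s_j$. It starts at zero, jumps by $\ell_j$ just after $s_j$, and otherwise decreases at unit rate whenever it is positive. It has compact support, so integration by parts gives
\[
\sum_j\ell_jw(s_j)-\int_{\{Q>0\}}w=\int w\,dQ=-\int w'Q\le\Lip(w)\,T.
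\]
It remains to bound $ET$. The total fall of $Q^2$ equals the sum of its jumps, that is,
\begin{equation}\label{eq:balance}
2T=\sum_j\{2\ell_jQ(s_j)+\ell_j^2\}.
\end{equation}
In particular $T\le(\sum_j\ell_j)^2$, so $ET<\infty$. Let $Q_j$ be defined like $Q$, with the $j$th pair omitted. Then $Q_j\le Q$, $Q_j(s_j)=Q(s_j)$, and $Q_j$ is independent of $(s_j,\ell_j)$. Hence
\[
E\{\ell_jQ(s_j)\}=\int f(s)E(\ell_1\mid s_1=s)\,EQ_j(s)\,ds\le\frac{ET}{2N}.
\]
Taking expectations in \eqref{eq:balance}, we obtain $2ET\le ET+NE\ell_1^2$.
\end{proof}

\begin{lemma}\label{lem:slope}
Under A6 there are constants $B\ge3$ and $\gamma>0$ such that every $g\in\G_0$ with $\Delta(g,g_0)\le\gamma$ satisfies $1/B\le g'\le B$ on $[c,d]$.
\end{lemma}

\begin{proof}
Choose $B$ so that $3/B\le g_0'\le B/3$ on $[c,d+1]$, and then $\delta\in(0,1]$ so that $C_0B^2\delta\le4$. Put $\gamma=\delta/(2B)$. For $s\in[c,d]$, the quotient $q=\{g(s+\delta)-g(s)\}/\delta$ is within $1/B$ of the corresponding quotient for $g_0$. Therefore $q$ and $1/q$ lie in $[2/B,B/2]$. Taylor's formula for $g^{-1}$ at $g(s)$ gives
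\[
|1/q-1/g'(s)|\le C_0\delta q/2\le1/B,
\]
so that $1/B\le1/g'(s)\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unimodal}]
We again take $m(t)=0$, and note that \eqref{eq:first} remains valid. Choose positive $r_n=o(\min\{1,nh^2\})$ with $P\{\Delta(\hat g_n,g_0)\le r_n\}\to1$, and work on this event. Fix $\delta>0$. Separating the indices with $|\hat g_n(s_j)-t|\le\delta$ from the others, we have for large $n$
\[
\Big|\sum_jw_jm(g_0(s_j))\Big|\le\omega(2\delta)D_n+CnK(\delta/h).
\]
The last term is $o(nh)$, because $uK(u)\le2\int_{u/2}^\infty K\to0$ as $u\to\infty$.

For $0<\lambda<K(0)$, the set $\{K>\lambda\}$ is an interval with end points $\pm R(\lambda)$. The kernel is the integral over $\lambda$ of the indicators of these intervals, so $\int_0^{K(0)}R(\lambda)\,d\lambda=\frac12$. Applying Lemma~\ref{lem:abel} to each indicator, we obtain
\[
\Big|\sum_jw_j\epsilon_{2j}\Big|\le2\int_0^{K(0)}M_n\big(hR(\lambda)+r_n\big)\,d\lambda.
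\]
By the Cauchy-Schwarz inequality, the right hand side has mean at most $C\sqrt{n(h+r_n)}=o(nh)$. Together with \eqref{eq:first}, these bounds give $|m_{n,\hat g_n}(t)|\le\omega(2\delta)+o_P(1)$. Now let $\delta\to0$.
\end{proof}

\end{document}
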